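# Rank-based estimation of correlations in mixed ordinal data under an unknown elliptical copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration bounds for latent correlations of mixed ordinal and continuous data assume a Gaussian copula, and the usual estimators can be inconsistent without it. We replace this assumption by an elliptical copula whose generator is unknown. The generator needs unbounded support and a bounded marginal density, but no moments, smoothness or parametric form. If three of the $d$ variables are continuous, a rank-based estimator recovers all latent correlations at the Gaussian rate $\sqrt{\log d/n}$, whatever the numbers of ordinal levels. Two correlated continuous variables also suffice. For a nonparametric class of normal scale mixtures, three balanced ordinal variables with order $\log n$ levels can replace the continuous ones.

*Keywords:* bridge function, elliptical copula, Kendall's $\tau$, latent variable models, mixed data, ordinal data

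## 1 Introduction

Surveys, clinical records and genetic studies record ordinal and continuous variables side by side. Their dependence is often summarized by the correlation matrix of a latent vector, some coordinates of which are seen only after discretization. Fan et al. (2017) estimated this matrix from binary and continuous data by inverting a *bridge function*, which expresses Kendall's $\tau$ through the latent correlation. Quan, Booth and Wells (2018, Theorem 3.1) treated $p$-level ordinal and continuous variables. For fixed $p$, bounded correlations and bounded cut-offs, their bound on the largest entrywise error is $C\sqrt{\log(dp)/n}$.

Later work covers truncated variables (Yoon et al., 2020) and general ordinal pairs (Feng and Ning, 2019; Dey and Zipunnikov, 2022; Göbler et al., 2024). All these papers assume a Gaussian copula. For continuous data the assumption is unnecessary, because $\sigma=\sin(\pi\tau/2)$ under every elliptical copula (Lindskog et al., 2003). For ordinal data, however, the bridge function depends on the generator.

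Non-Gaussian ordinal models have been studied within parametric families (Jin and Yang-Wallentin, 2017; Nasri and Rémillard, 2023) and through partial identification (Moss and Grønneberg, 2023). Derumigny and Fermanian (2022) study identification and estimation of an unknown elliptical generator from continuous data. We know of no published error bound for latent correlations of ordinal data when the generator is nonparametric.

We prove such a bound, at the same rate as in the Gaussian model. The generator is fitted once, on two or three variables, and then supplies the bridge function for every pair. The main step is a stability inequality: a fit with error $\varepsilon$ on those few variables gives all the bridge functions with error $O(\varepsilon)$.

Section 2 describes the model. Section 3 gives the estimator and the concentration results. Section 4 shows how pairwise methods can fail, and Section 5 discusses limitations. Proofs are in the appendix.

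## 2 Background

### 2.1 The latent elliptical copula model

**Definition 1** (Latent elliptical copula model). A vector $X\in\mathbb R^d$ follows this model if $X_j=h_j(Z_j)$ for nondecreasing functions $h_j$, where $Z=R\,\Sigma^{1/2}U$. Here $\Sigma=(\sigma_{jk})$ is a correlation matrix, $U$ is uniform on the unit sphere, and $R>0$ is independent of $U$.

Ordinal, count, truncated and continuous variables are all allowed. The Gaussian model is the case $R^2\sim\chi^2_d$. Except in Lemma 4.2 we take $d\ge3$; a Gaussian pair is covered by appending a coordinate.

Let $\xi=(RU_1,RU_2,RU_3)$. We call the law $\Lambda$ of $|\xi|$ the *generator*. A subvector of $Z$ of length $m\le3$ with correlation matrix $\Gamma$ is distributed as $\Gamma^{1/2}(\xi_1,\dots,\xi_m)^T$. Denote its distribution function by $H_{\Lambda,\Gamma}$ and its copula by $C_{\Lambda,\Gamma}$. For pairs we write the correlation $\rho$ in place of $\Gamma$.

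Given $|\xi|=t$, the coordinate $\xi_1$ is uniform on $(-t,t)$. Hence each $Z_j$ has density
$$f(x)=\int_{t>|x|}\frac{\Lambda(dt)}{2t},\qquad\text{so that}\quad \Lambda(dx)=-2x\,df(x)\ \text{ on }(0,\infty).\tag{1}$$
Let $F$ be its distribution function and $Q=F^{-1}$. The pair $(\xi_1,\xi_2)$ has density $g(x^2+y^2)$, and its length has survival function $S$, where
$$g(v)=\int_{t^2>v}\frac{\Lambda(dt)}{2\pi t\sqrt{t^2-v}},\qquad S(r)=\pi\int_{r^2}^\infty g=\int\sqrt{(1-r^2/t^2)_+}\,\Lambda(dt).$$
For $|\rho|<1$ put
$$s=\sqrt{1-\rho^2},\qquad r_\rho(x,y)=s^{-1}\sqrt{x^2-2\rho xy+y^2}\ \ge\ \max(|x|,|y|).$$
A pair with correlation $\rho$ has density $\mu=g(r_\rho^2)/s$.

Rescaling $R$ does not change the copula, so we normalize $F(1)=3/4$. Let $\mathcal G$ be the set of normalized generators with unbounded support, with the topology of weak convergence on $(0,\infty)$. On $\mathcal G$ the functions $f,g,S$ are strictly positive. Weak convergence of generators and convergence of $\Gamma$ imply uniform convergence of $F$, $S$ and $C_{\Lambda,\Gamma}$, and locally uniform convergence of $Q$.

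### 2.2 Kendall's rank correlation coefficient

We observe $n\ge2$ independent copies $X_1,\dots,X_n$ of the vector, with entries $X_{ij}$. Let $G_j$ and $\hat G_j$ be the true and empirical distribution functions of variable $j$. Given cut points $t_j$, put $Y_{ij}=1\{X_{ij}\le t_j\}$. Kendall's $\tau^a$ for two dichotomized variables is
$$\hat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}(Y_{ij}-Y_{i'j})(Y_{ik}-Y_{i'k})=\frac{2n}{n-1}(\hat\pi_{jk}-\hat u_j\hat u_k),\tag{2}$$
where $\hat u_j=\hat G_j(t_j)$ and $\hat\pi_{jk}=n^{-1}\sum_iY_{ij}Y_{ik}$. For fixed cut points, its mean is the bridge function $2\{C_{\Lambda,\sigma_{jk}}(u_j,u_k)-u_ju_k\}$, where $u_j=G_j(t_j)$.

## 3 Methodology

### 3.1 The bridge function for a given generator

We use the elliptical forms of two classical identities, due in the Gaussian case to Plackett (1954) and Owen (1956).

**Lemma 3.1** For $\Lambda\in\mathcal G$,
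$$H_{\Lambda,\rho_2}(x,y)-H_{\Lambda,\rho_1}(x,y)=\int_{\rho_1}^{\rho_2}\frac{S(r_\rho(x,y))}{2\pi\sqrt{1-\rho^2}}\,d\rho.\tag{3}$$
Moreover, for $xy\ne0$ and $|\rho|<1$,
$$H_{\Lambda,\rho}(x,y)=\frac{F(x)+F(y)-1\{xy<0\}}2-T\Big(x,\frac{y-\rho x}s\Big)-T\Big(y,\frac{x-\rho y}s\Big),\tag{4}$$
where
$$T(x,z)=\frac1{2\pi}\int_0^z S\big(\sqrt{x^2+t^2}\big)\frac{x\,dt}{x^2+t^2}.$$

By (3), the bridge function is strictly increasing in $\rho$ when $u_j,u_k\in(0,1)$.

### 3.2 Estimate the generator from anchor variables

Fix $m\in\{2,3\}$ variables, called *anchors*, and label them $1,\dots,m$. Let $\hat G$ be their joint empirical distribution function. Choose $(\hat\Lambda,\hat\Gamma)$ to minimize, within $1/n$,
$$\sup_{t\in\mathbb R^m}\big|\hat G(t)-C_{\tilde\Lambda,\tilde\Gamma}\big(\hat G_1(t_1),\dots,\hat G_m(t_m)\big)\big|\tag{5}$$
over all $\tilde\Lambda\in\mathcal G$ and all correlation matrices $\tilde\Gamma$. Taking the first such point in a fixed dense sequence makes the choice measurable.

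For $\delta\in(0,1/2)$, call a correlation matrix *$\delta$-admissible* if its off-diagonal entries are at most $1-\delta$ in absolute value, and it is either $3\times3$, or $2\times2$ with $|\rho|\ge\delta$. Call $\mathcal K\subset\mathcal G$ *regular* if it is compact and $\sup_{\mathcal K}f(0)<\infty$.

The next lemma carries a good fit at the anchors' correlations over to other correlations.

**Lemma 3.2** Let $\mathcal K$ be regular and $\delta,\eta\in(0,1/2)$. There are $K<\infty$ and $\eta'>0$ with the following property. Put $I=[\eta',1-\eta']\cup\{1\}$. For every $\Lambda\in\mathcal K$, every $\delta$-admissible $\Gamma$, every $\tilde\Lambda\in\mathcal G$ and every correlation matrix $\tilde\Gamma$ of the same size,
$$\sup_{|\rho|\le1-\delta}\ \sup_{[\eta,1-\eta]^2}|C_{\tilde\Lambda,\rho}-C_{\Lambda,\rho}|\ \le\ K\sup_{I^m}|C_{\tilde\Lambda,\tilde\Gamma}-C_{\Lambda,\Gamma}|.\tag{6}$$

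The competitor $\tilde\Lambda$ need not lie in $\mathcal K$. The proof occupies Appendices A2–A4.

### 3.3 Rank-based estimate for general mixed data

For each $j$, choose an observed value $t_j$ for which $\hat u_j=\hat G_j(t_j)$ is closest to $1/2$, and compute (2). Define $\hat\sigma_{jk}$ as the solution $\rho\in[-1,1]$ of
$$2\{C_{\hat\Lambda,\rho}(\hat u_j,\hat u_k)-\hat u_j\hat u_k\}=\hat\tau_{jk}.\tag{7}$$
If $\hat\tau_{jk}$ is outside the range of the left side, use the corresponding endpoint. If either column is constant, use $0$. The same formula serves all variable types, and the procedure depends only on ranks.

### 3.4 Theoretical results

Fix $\delta,\eta\in(0,1/2)$.

*Assumption 1* (bounded correlations). $|\sigma_{jk}|\le1-\delta$ for $j\ne k$.

*Assumption 2* (one bounded cut-off). For each $j$, some $t$ satisfies $\eta\le G_j(t)\le1-\eta$.

*Assumption 3* (generator). $\Lambda$ belongs to a regular set $\mathcal K$.

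*Assumption 4* (anchors). There are three anchors, or two with $|\sigma_{12}|\ge\delta$.

Assumption 1 is that of Quan et al. (2018). Their bound $M$ on the cut-offs gives Assumption 2 with $\eta=\Phi(-M)$. Assumption 3 holds with $\mathcal K=\{\Lambda\}$ whenever $R$ is unbounded and $Z_1$ has a bounded density. The estimator does not use $\delta$, $\eta$ or $\mathcal K$.

Let $\alpha$ be the largest probability that an anchor gives to a single value. Thus $\alpha=0$ for continuous anchors, and $\alpha=1/p$ for anchors with $p$ equally likely levels.

**Theorem 3.1** Under Assumptions 1–4, there are $K=K(\delta,\eta,\mathcal K)$ and an absolute constant $c$ such that, for all $n$, $d$ and $t>0$,
$$P\Big(\max_{j<k}|\hat\sigma_{jk}-\sigma_{jk}|>K(t+\alpha)\Big)\le c\,d^2e^{-nt^2}.$$
If $\Lambda$ is known and used in place of $\hat\Lambda$, then Assumption 4 and the term $\alpha$ can be omitted.

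Taking $t^2=\log(cd^3)/n$ gives the following.

**Corollary 3.1** Under Assumptions 1–4 with continuous anchors, with probability at least $1-d^{-1}$,
$$\max_{j<k}|\hat\sigma_{jk}-\sigma_{jk}|\le K'\sqrt{\frac{\log d}n},$$
where $K'$ depends only on $\delta$, $\eta$ and $\mathcal K$.

The bound includes ordinal–ordinal pairs and does not depend on the numbers of levels. Its order is the usual minimax order for a fully observed Gaussian sample. When the generator is known to be Gaussian, Theorem 3.1 recovers the rate of Quan et al., essentially by applying the estimator of Fan et al. to dichotomized data. The new content is the case of an unknown generator.

For normal scale mixtures the effect of ties in the anchors is exponentially small. Let $\mathcal M_b$ be the set of normalized generators of vectors $N/\sqrt\omega$, where $N\sim N(0,\Sigma)$, the variable $\omega>0$ is independent of $N$, and
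$$E\big[e^{\omega/b}+|\log\omega|\big]\le b.$$
This set is compact by Prokhorov's theorem and Fatou's lemma. It is regular because $f(0)=E\sqrt{\omega/(2\pi)}$. For large $b$ it contains the Gaussian generator and all Student generators with at least one degree of freedom.

**Theorem 3.2** Suppose that Assumptions 1, 2 and 4 hold, that $\Lambda\in\mathcal M_b$, and that the anchors' correlation matrix has smallest eigenvalue at least $\delta$. Minimize (5) over $\mathcal M_b$ in place of $\mathcal G$. Then, for some $K=K(\delta,\eta,b)$, with probability at least $1-d^{-1}$,
$$\max_{j<k}|\hat\sigma_{jk}-\sigma_{jk}|\le K\Big(\sqrt{\frac{\log d}n}+e^{-1/(K\alpha)}\Big).$$

In particular, three anchors with at least $K\log n$ equally likely levels give the Gaussian rate, even if every other variable is binary.

## 4 Pairwise methods outside the Gaussian model

The first example shows that the Gaussian bridge function cannot be kept.

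**Lemma 4.1** Suppose the copula is Student with one degree of freedom, one variable is binary with equally likely values, and another is continuous. The estimator of their correlation $\sigma$ given by Fan et al. (2017) and Quan et al. (2018) converges to a limit equal to $(2\sqrt2/\pi)\sigma+o(\sigma)$ as $\sigma\to0$. It is therefore inconsistent for all small $\sigma\ne0$.

The second shows that, among all bivariate elliptical laws, an ordinal–continuous pair does not determine its own correlation.

**Lemma 4.2** There are two bivariate elliptical laws, with correlations $\sqrt3/2$ and $1/2$, and a cut-off $c$ for each, under which $(1\{Z_1>c\},F(Z_2))$ has the same distribution.

## 5 Conclusion and Discussion

The rate $\sqrt{\log d/n}$ for mixed data does not require a Gaussian copula or knowledge of the elliptical generator. A few finely measured variables are enough to calibrate all the bridge functions.

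Unbounded support cannot simply be dropped. Suppose the support of $Z_1$ ends at $z^*<\infty$ and two binary variables are cut at $0.9z^*$. Identity (3) remains valid, and shows that their joint law is the same for all $\sigma\le1/2$.

The results have three limitations. The constants come from a compactness argument and are not explicit. The fit (5) involves at most three columns, but it is not convex, and we do not give a polynomial-time algorithm. Finally, we do not settle the cases of one continuous variable, or two uncorrelated ones, when all other variables are coarse. The laws in Lemma 4.2 have bounded support, so they do not decide this question under Assumption 3.

## Appendix

### A1. Proof of Lemma 3.1

Condition on $\xi_1^2+\xi_2^2$. Each identity then reads $Ek(\xi_1^2+\xi_2^2)=0$, for a bounded measurable $k$ that does not depend on $\Lambda$. For the standard normal law, $S(r)=e^{-r^2/2}$, and (3) and (4) are the formulas of Plackett and Owen. By scaling they hold for every $N(0,\lambda^2I_2)$. So the Laplace transform of $k$ vanishes, and $k=0$ almost everywhere. Since $\xi_1^2+\xi_2^2$ has a density, the identities hold for every generator. ∎

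### A2. Integrals along lines

Fix $|\rho|<1$ and write $r=r_\rho$. Tildes refer to a second generator, used with the same $\rho$. The function $S(r)$ is absolutely continuous on horizontal and vertical lines, and
$$\nabla S(r)=-\frac{2\pi}s\,(x-\rho y,\ y-\rho x)\,\mu.\tag{8}$$

For a continuous $\varphi$ supported in a compact interval, put $m_\varphi(y)=\int\varphi(x)\mu(x,y)\,dx$. Call $\varphi$ *transversal at $y_*$* if that interval does not contain $\rho y_*$. For $y$ near $y_*$ we can then use $r^2$ in place of $x$ as the variable of integration. This substitution proves two facts.

- **(T1)** If $\varphi$ is $C^k$, then $m_\varphi$ is $C^k$ near $y_*$.
- **(T2)** If $\varphi$ is smooth and a distribution $u$ depends only on $r^2$ near $\operatorname{supp}\varphi\times\{y_*\}$, then $\int\varphi(x)u(x,y)\,dx$ is smooth near $y_*$.

For smooth transversal $\varphi$, equation (8) also gives
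$$m_\varphi(y)=\frac s{2\pi}\int\partial_x\Big(\frac{\varphi(x)}{x-\rho y}\Big)S(r)\,dx.\tag{9}$$

**Lemma A.1** Let $|\rho|\le1-\delta$, $\zeta=\tilde S(r)-S(r)$ and $D(\ell)=\sup_{[-\ell,\ell]^2}|H_{\tilde\Lambda,\rho}-H_{\Lambda,\rho}|$. For $x_1,x_2,y\in[-\ell,\ell]$,
$$\Big|\int_{x_1}^{x_2}\zeta(x,y)\,dx\Big|\le K_\delta\,\ell\,D(\ell).$$

*Proof.* The normalization of the generators is not used, so we may rescale to $\ell=1$. Write $D=D(1)$. The integral of $\tilde\mu-\mu$ over any rectangle in $[-1,1]^2$ is at most $4D$ in absolute value. Integration by parts then bounds the integral of $\theta(\tilde\mu-\mu)$ over such a rectangle by $O(\|\theta\|_{C^2}D)$.

By (8), both partial derivatives of $\zeta$ therefore have rectangle integrals $O(D)$. With $\bar\zeta(x)=\frac12\int_{-1}^1\zeta(x,y')\,dy'$, this gives
$$\int_{x_1}^{x_2}\{\zeta(x,y)-\zeta(x,y')\}\,dx=O(D),\qquad \bar\zeta(x)-\bar\zeta(0)=O(D).$$
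Averaging the first relation over $y'$ yields
$$\int_{x_1}^{x_2}\{\zeta(x,y)-\bar\zeta(0)\}\,dx=O(D).\tag{10}$$

It remains to bound $\bar\zeta(0)$. Take a smooth $k$ with $k(0)=1$ and $k=0$ on $[1/2,\infty)$. The ellipse $\{r^2\le v\}$ has area $\pi sv$, so
$$\iint k(r^2)(\tilde\mu-\mu)=\int_0^\infty k'(v)(\tilde S-S)(\sqrt v)\,dv=\frac1{\pi s}\iint k'(r^2)\,\zeta.$$
The left side is $O(D)$. By (10) and integration by parts in $x$, the right side is $-\bar\zeta(0)+O(D)$. ∎

### A3. Two uniqueness lemmas

Derumigny and Fermanian (2022, Proposition 3) identify a differentiable generator, when $\Gamma$ is not the identity, through a differential equation on a coordinate axis. We borrow that idea. We need it for nonsmooth generators and also for the linearized problem.

In this subsection $\Lambda\in\mathcal G$ has $f(0)<\infty$. The vector field
$$V=(y-\rho x)\partial_x-(x-\rho y)\partial_y$$
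is divergence-free and satisfies $Vr^2=0$. Hence $\int(V\theta)\mu=0$ for every generator and every test function $\theta$. Put $h(x)=\mu(x,0)$. We use three observations.

**(a)** If a smooth field $Y=(Y^1,Y^2)$ satisfies $\operatorname{div}(\mu Y)=0$ on $(-L,L)^2$, then, as distributions on $(0,L)$,
$$h\,\operatorname{div}Y(\cdot,0)+h'\,(Y^1-\rho Y^2)(\cdot,0)=0.$$
To see this, use coordinates $(t,y)$ with $t=sr$ near the positive axis. There $\mu=h(t)$, and the hypothesis reads $h(t)\operatorname{div}Y+h'(t)\,Y\cdot\nabla t=0$. Test against $k(t)\beta(y)$ and let $\beta$ tend to the point mass at $0$. On the axis, $t=x$ and $\nabla t=(1,-\rho)$.

**(b)** If $e$ is smooth, $e(x)=O(x^2)$ and $(he)'=0$ on $(0,L)$, then $e=0$ there. Indeed, $he$ equals a constant $\kappa$ almost everywhere. Since $xh(x)$ is integrable, $|\kappa|t\le Kt\int_0^txh(x)\,dx=o(t)$. So $\kappa=0$, and $h>0$ gives the claim.

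**(c)** Suppose $e$ is smooth on $[0,x_1]$, $e(0)=0$, and $fe'\,dx=-w\,df$ on $(0,x_1)$ with $|w(x)|\le K\max_{[0,x]}|e|$. Then $e=0$. Indeed, taking absolutely continuous parts gives $e'=w\,(-f'/f)$ almost everywhere. Since $\int_0^{x_1}(-f'/f)\le\log\{f(0)/f(x_1)\}<\infty$, Gronwall's inequality applies.

**Lemma A.2** Let $\Gamma$ be $\delta$-admissible. If a normalized generator $\tilde\Lambda$ satisfies $C_{\tilde\Lambda,\Gamma}=C_{\Lambda,\Gamma}$, then $\tilde\Lambda=\Lambda$.

*Proof.* Choose a pair of coordinates with correlation $\rho$, taking $\rho\neq0$ unless $\Gamma=I_3$. Their copula charges every open subset of the unit square. A generator with bounded support gives no mass near $(1,1)$, because $r_\rho(x,x)>x$ for $x>0$. So $\tilde\Lambda\in\mathcal G$. The map $\psi=\tilde Q\circ F$ is thus an odd increasing homeomorphism of $\mathbb R$. Applied coordinatewise, it carries $H_{\Lambda,\Gamma}$ to $H_{\tilde\Lambda,\Gamma}$.

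We first show that $\psi$ is a smooth diffeomorphism. Given $y_*$, choose $x_*$ with $x_*\ne\rho y_*$ and $\psi(x_*)\ne\rho\psi(y_*)$. Let $\varphi\ge0$ be a smooth bump supported close to $x_*$. For $y$ near $y_*$,
$$\int_{y_*}^y m_\varphi=\int_{\psi(y_*)}^{\psi(y)}\tilde m_{\varphi\circ\psi^{-1}}.$$
If $\psi^{-1}$ is $C^k$, both integrands are positive and $C^k$ by (T1). Then $\psi$ is a $C^{k+1}$ diffeomorphism near $y_*$. Induction from $k=0$ proves the claim.

Rescale $\tilde\xi$ so that $\psi'(0)=1$. Oddness gives $\psi''(0)=0$. It suffices to show that $\psi$ is linear, since the normalization then fixes the scale.

*Case $\rho\ne0$.* Pulling $V$ back by $(\psi,\psi)$ gives the field
$$Y=\Big(\frac{\psi(y)-\rho\psi(x)}{\psi'(x)},\ -\frac{\psi(x)-\rho\psi(y)}{\psi'(y)}\Big),\qquad\operatorname{div}(\mu Y)=0.$$
On the axis, $\operatorname{div}Y=\rho\psi\psi''/\psi'^2$ and $Y^1-\rho Y^2=\rho\psi(1-1/\psi')$. By (a), $\{h(1-1/\psi')\}'=0$. By (b), $\psi'=1$.

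*Case $\Gamma=I_3$.* For $k\in C_c(0,\infty)$, conditioning on $|\xi|$ and using (1) gives
$$\lim_{t\downarrow0}t^{-2}E\big[k(\xi_1);\,|\xi_2|\le t,\,|\xi_3|\le t\big]=\int\frac{k(x)}{\pi x^2}\Lambda(dx)=-\frac2\pi\int\frac{k(x)}x\,df(x).$$
Apply this also to $\tilde\xi$, which has the law of $(\psi(\xi_1),\psi(\xi_2),\psi(\xi_3))$. Since $\psi(t)/t\to1$, we obtain $d(\tilde f\circ\psi)=(\psi/x)\,df$. Substituting $\tilde f\circ\psi=f/\psi'$ gives
$$f\psi''\,dx=-\psi'\,(\psi\psi'/x-1)\,df.$$
Observation (c), with $e=\psi'-1$, shows that $\psi'=1$. ∎

For a function $a$ of one variable, write $W=\sum_ia(z_i)\partial_{z_i}$, in any dimension. For $\theta$ on $\mathbb R^3$, let $\bar\theta(x)$ be the average of $\theta(xw)$ over unit vectors $w$. The conditional uniformity of $\xi_1$ gives
$$E\theta(\xi)=E\,(x\bar\theta)'(\xi_1).\tag{11}$$

**Lemma A.3** Let $a$ be continuous and odd on $(-L,L)$, and suppose that
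$$\int(WV\theta)\,\mu=0\quad\text{for all }\theta\in C_c^\infty((-L,L)^2).\tag{12}$$
If $\rho=0$, suppose also that
$$E\,(W\theta)(\xi)=E\big[a(\xi_1)(x\bar\theta)''(\xi_1)\big]\quad\text{for all }\theta\in C_c^\infty(\{z\in\mathbb R^3:|z|<L\}).\tag{13}$$
Then $a$ is linear.

*Proof.* By (12), the distribution $u=\operatorname{div}(\mu W)$ satisfies $Vu=0$. Near any point with $x\ne\rho y$, it therefore depends only on $r^2$. Given $y_*$, take a narrow smooth bump $\varphi\ge0$, supported in $(-L,L)$ and transversal at $y_*$. By (T2),
$$\int\varphi(x)u(x,\cdot)\,dx=(am_\varphi)'-m_{a\varphi'}$$
is smooth near $y_*$. By (T1), $m_\varphi$ is smooth and positive, and $m_{a\varphi'}$ is $C^k$ when $a$ is. Thus $a\in C^k$ implies $a\in C^{k+1}$, and $a$ is smooth.

The function $a(x)=x$ satisfies (12), because its field commutes with $V$. It satisfies (13), as one sees by differentiating (11) with respect to the scale of $\xi$. So we may subtract a linear function and assume $a'(0)=0$. We must show that $a=0$.

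*Case $\rho\ne0$.* The commutator $Y=VW-WV$ satisfies $\operatorname{div}(\mu Y)=0$. Its components are
$$Y^1=(y-\rho x)a'(x)-a(y)+\rho a(x),\qquad Y^2=-(x-\rho y)a'(y)+a(x)-\rho a(y).$$
On the axis, $\operatorname{div}Y=-\rho xa''$ and $Y^1-\rho Y^2=-\rho xa'$. By (a), $(ha')'=0$. By (b), $a'=0$.

*Case $\rho=0$.* In (13) take $\theta(xw)=k(x)\beta(w)$ for $x>0$ and $|w|=1$, where $k\in C_c^\infty(0,L)$ and $\beta\ge0$ is smooth with spherical mean one. Let $W_T$ be the part of $W$ tangent to the sphere. Integration by parts on the sphere turns the left side of (13) into
$$\iint\beta(w)\Big\{k'(x)\,W\cdot w-\frac{k(x)}x\operatorname{div}_{S^2}W_T\Big\}\,dw\,\Lambda(dx).$$
In polar coordinates,
$$x^{-1}\operatorname{div}_{S^2}W_T=\operatorname{div}W-\partial_x(W\cdot w)-2x^{-1}W\cdot w.$$
At $w=(1,0,0)$ we have $W\cdot w=a(x)$ and $\operatorname{div}W=a'(x)$, so this equals $-2a(x)/x$. Letting $\beta$ concentrate at that point gives
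$$\int(k'a+2ka/x)\,d\Lambda=2\int_0^L(xk)''\,af\,dx.$$

Put $j=xk$. By (1), the left side is $-2\int(j'a+ja/x)\,df$. The right side is $-2\int(j'a-ja')\,df+2\int ja''f\,dx$. Since $j$ is arbitrary,
$$fa''\,dx=-(a'+a/x)\,df.$$
Observation (c), with $e=a'$, finishes the proof. ∎

### A4. Proof of Lemma 3.2

We use a compactness–uniqueness argument, a standard device in inverse problems. Suppose that for each integer $i\ge3$, inequality (6) fails with $K=i$ and $\eta'=1/i$ for some $(\Lambda,\Gamma,\tilde\Lambda,\tilde\Gamma)$. We suppress the index $i$ and mark limits with a subscript $0$.

Let $\varepsilon$ be the supremum on the right of (6). Then $\varepsilon<1/i$. Copulas are 1-Lipschitz in each argument, so $C_{\tilde\Lambda,\tilde\Gamma}-C_{\Lambda,\Gamma}\to0$ uniformly on $[0,1]^m$. We will show that the left side of (6) is $O(\varepsilon)$ along a subsequence, which is a contradiction.

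Pass to a subsequence with $m$ fixed, $\Lambda\to\Lambda_0\in\mathcal K$ and $\Gamma\to\Gamma_0$. Relabel the coordinates so that $\rho=\Gamma_{12}$ has a nonzero limit $\rho_0$, unless $\Gamma_0=I_3$. Write $B=\sup_{\mathcal K}f(0)$.

Every generator gives $C_{\Lambda,\rho}(\frac12,\frac12)=\frac14+\frac1{2\pi}\arcsin\rho$. So the arcsines of corresponding entries of $\tilde\Gamma$ and $\Gamma$ differ by at most $2\pi\varepsilon$. By (3),
$$\tilde\Gamma-\Gamma=O(\varepsilon),\qquad\sup_{I^2}|C_{\tilde\Lambda,\rho}-C_{\Lambda,\rho}|\le2\varepsilon.\tag{14}$$
Below, $Z$, $\tilde Z$ and $Z^0$ have laws $H_{\Lambda,\Gamma}$, $H_{\tilde\Lambda,\Gamma}$ and $H_{\Lambda_0,\Gamma_0}$.

**Step 1: $\tilde\Lambda\to\Lambda_0$.** Fix $1/2<u<v<1$. The ratio $\tilde Z_1/\tilde Z_2$ is Cauchy with location $\rho$ and scale $s$. Hence
$$P\big(|\tilde Z_1|\le\tilde Q(u),\ \tilde Z_2>\tilde Q(v)\big)\le\frac{2}{\pi s}\,\frac{\tilde Q(u)}{\tilde Q(v)}.$$
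By (14), the left side converges to its value under $(\Lambda_0,\rho_0)$, which is positive. So $\tilde Q(v)/\tilde Q(u)$ stays bounded. Since $\tilde Q(3/4)=1$, the variables $\log|\tilde Z_1|$ are tight. They differ in law from $\log|\tilde\xi|$ by adding the logarithm of a uniform variable, so the $\tilde\Lambda$ are tight on $(0,\infty)$. Every limit point equals $\Lambda_0$ by Lemma A.2.

Put $x_0=Q_0(1-\eta)+1$ and $L=2x_0/\sqrt\delta$, and define
$$\chi=Q\circ\tilde F,\qquad\gamma=\max_{[-L,L]}|\chi(x)-x|.$$
The map $\chi$ is odd and increasing, $\chi(1)=1$, and $\gamma\to0$. By (14), the distribution functions of $(\chi(\tilde Z_1),\chi(\tilde Z_2))$ and $(Z_1,Z_2)$ eventually differ by at most $2\varepsilon$ on any fixed compact set. Since $\tilde F=F\circ\chi$,
$$\sup_{[-L,L]}|\tilde F-F|\le B\gamma,\qquad D(L)\le2\varepsilon+2B\gamma.\tag{15}$$

Steps 2 and 3 prove that $\gamma=O(\varepsilon)$. Suppose instead that $\gamma>0$ and $\varepsilon/\gamma\to0$ along a subsequence, and put $a(x)=\{\chi(x)-x\}/\gamma$.

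**Step 2: a subsequence of the functions $a$ converges uniformly on $[-L,L]$.** Fix $y_*\in[-L,L]$. Choose a smooth bump $\varphi\ge0$ supported in $(-L,L)$ and transversal at $y_*$ for $\rho_0$. Let $y_1<y_2$ lie in a small neighbourhood of $y_*$ in $[-L,L]$.

We have $\varphi\circ\chi-\varphi=O(\gamma)$ uniformly, and $P(y_1<\tilde Z_2\le y_2)\le B(y_2-y_1+2\gamma)$. Therefore
$$\begin{aligned}\int_{y_1}^{y_2}\tilde m_\varphi&=E\big[\varphi(\chi(\tilde Z_1));\ y_1<\tilde Z_2\le y_2\big]+O\{\gamma(y_2-y_1)+\gamma^2\}\\&=\int_{\chi(y_1)}^{\chi(y_2)}m_\varphi+O\{\varepsilon+\gamma(y_2-y_1)+\gamma^2\}.\end{aligned}$$
On the other hand, (9), Lemma A.1 and (15) give $\tilde m_\varphi-m_\varphi=O(\gamma)$ on this neighbourhood. Combining the two,
$$\int_{y_2}^{\chi(y_2)}m_\varphi-\int_{y_1}^{\chi(y_1)}m_\varphi=O\{\gamma(y_2-y_1)\}+o(\gamma).$$

By (9), $m_\varphi$ converges uniformly near $y_*$ to a positive continuous function $m_{\varphi,0}$. Dividing by $\gamma$ gives, uniformly in $y_1$ and $y_2$,
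$$(am_{\varphi,0})(y_2)-(am_{\varphi,0})(y_1)=O(y_2-y_1)+o(1).$$
Finitely many such neighbourhoods cover $[-L,L]$, so the functions $a$ are equicontinuous. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous odd $a_0$ with $a_0(1)=0$ and $\max|a_0|=1$.

**Step 3: $a_0$ is linear.** Let $W$ be the field built from $a_0$. Let $\theta\to\theta_0$ in $C_c^\infty((-L,L)^l)$, acting on the first $l$ coordinates. We claim that
$$\gamma^{-1}\{E\theta(Z)-E\theta(\tilde Z)\}\to E\,(W\theta_0)(Z^0)\tag{16}$$
for $l=1,2$, and also for $l=3$ if $\Gamma_0=I_3$.

For $l\le2$, integration by parts gives $E\theta(Z)=E\theta(\chi(\tilde Z))+O(\varepsilon)$, with $\chi$ acting coordinatewise. Taylor's formula gives $\theta(\chi(z))-\theta(z)=\gamma\,W\theta_0(z)+o(\gamma)$ uniformly in $z$. Since $\tilde Z\to Z^0$ in law, (16) follows. For $l=3$, apply the same argument to $\tilde\Gamma^{1/2}\tilde\xi$. Replacing $\tilde\Gamma$ by $\Gamma$ then changes $E\theta$ by $O(\varepsilon)$, because both matrices tend to $I_3$ and $\theta$ is Lipschitz with compact support.

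Apply (16) to $V\theta$ for a fixed $\theta$, where $V$ is formed with the current $\rho$. Both expectations on the left vanish. So $a_0$ satisfies (12) for $(\Lambda_0,\rho_0)$.

If $\rho_0=0$, then $\Gamma_0=I_3$. Take $\theta$ as in (13) and put $\theta_\Gamma=\theta\circ\Gamma^{1/2}$. By (11),
$$E\theta(Z)-E\theta(\tilde Z)=E(x\bar\theta_\Gamma)'(Z_1)-E(x\bar\theta_\Gamma)'(\tilde Z_1).$$
Applying (16) to both sides gives (13).

By Lemma A.3, $a_0$ is linear. This contradicts $a_0(1)=0$ and $\max|a_0|=1$. Hence $\gamma=O(\varepsilon)$, and both quantities in (15) are $O(\varepsilon)$.

**Step 4: other correlations.** For $x\neq0$ and $\ell=\sqrt{x^2+z^2}\le L$, Lemma A.1 gives
$$J_x(z):=\int_0^z(\tilde S-S)\big(\sqrt{x^2+t^2}\big)\,dt=\frac1s\int_{\rho x}^{\rho x+sz}\zeta(t,x)\,dt=O(\ell\varepsilon).$$
Here we used $|\rho x+sz|\le\ell$ and $D(\ell)\le D(L)$. Integrating by parts against $J_x$ in the definition of $T$,
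$$|\tilde T(x,z)-T(x,z)|\le K\varepsilon\Big(1+\int_0^\infty\frac{2|x|t\,dt}{(x^2+t^2)^{3/2}}\Big)=3K\varepsilon.$$

If $|\rho'|\le1-\delta$ and $|x|,|y|\le x_0$, then $r_{\rho'}(x,y)\le L$. So (4), extended to $xy=0$ by continuity of the distribution functions, gives
$$H_{\tilde\Lambda,\rho'}(x,y)-H_{\Lambda,\rho'}(x,y)=O(\varepsilon)$$
uniformly in these arguments. For $u,v\in[\eta,1-\eta]$ take $x=\tilde Q(u)$ and $y=\tilde Q(v)$, which eventually lie in $[-x_0,x_0]$. Then $C_{\tilde\Lambda,\rho'}(u,v)=H_{\tilde\Lambda,\rho'}(x,y)$. By (15), $|C_{\Lambda,\rho'}(u,v)-H_{\Lambda,\rho'}(x,y)|\le2B\gamma$. The left side of (6) is therefore $O(\varepsilon)$, as required. ∎

### A5. Proof of Theorem 3.1

Consider all pairs of latent coordinates and the set of latent anchors. Let $e_n$ be the largest uniform distance between their empirical and true distribution functions. By Kiefer (1961), in dimension at most three each distance exceeds $t$ with probability at most $ce^{-nt^2}$, for an absolute $c\ge1$. Thus
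$$P(e_n>t)\le c\,d^2e^{-nt^2}.\tag{17}$$
The latent margins are continuous, so $e_n\ge1/(2n)$. The $h_j$ are monotone, so $e_n$ also bounds the corresponding distances for the observed variables.

At the true $(\Lambda,\Gamma)$, criterion (5) is at most $4e_n$. At the fitted value it is therefore at most $6e_n$. Replacing the empirical distribution functions in (5) by the true ones gives
$$|C_{\hat\Lambda,\hat\Gamma}-C_{\Lambda,\Gamma}|\le10e_n\quad\text{on }\ \mathcal P=\prod_{j\le m}\overline{G_j(\mathbb R)}.\tag{18}$$
Every point of $[0,1]^m$ is within $\alpha$ of $\mathcal P$ in each coordinate. So the same difference is at most $10e_n+6\alpha$ everywhere. Lemma 3.2, applied with $\delta/2$ and $\eta/2$, yields
$$\Delta:=\sup_{|\rho|\le1-\delta/2}\ \sup_{[\eta/2,1-\eta/2]^2}|C_{\hat\Lambda,\rho}-C_{\Lambda,\rho}|\le K(e_n+\alpha).$$
If the known generator is used, then $\Delta=0$.

By (3) and compactness of $\mathcal K$, we have $\partial_\rho C_{\Lambda,\rho}\ge\kappa$ on the set defining $\Delta$, for some $\kappa=\kappa(\delta,\eta,\mathcal K)>0$. Put $z=(5e_n+\Delta)/\kappa$.

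Suppose first that $e_n\le\eta/2$ and $z\le\delta/2$. Assumption 2 gives $\hat u_j\in[\eta/2,1-\eta/2]$ for every $j$. Since $e_n$ is uniform over cut points, $|\hat\pi_{jk}-C_{\Lambda,\sigma_{jk}}(\hat u_j,\hat u_k)|\le3e_n$. By (2),
$$|\hat\tau_{jk}/2+\hat u_j\hat u_k-C_{\Lambda,\sigma_{jk}}(\hat u_j,\hat u_k)|\le4e_n.$$
At the point $(\hat u_j,\hat u_k)$ we also have
$$C_{\hat\Lambda,\sigma_{jk}+z}\ge C_{\Lambda,\sigma_{jk}}+5e_n,\qquad C_{\hat\Lambda,\sigma_{jk}-z}\le C_{\Lambda,\sigma_{jk}}-5e_n.$$
So the solution of (7) is within $z$ of $\sigma_{jk}$.

Otherwise $e_n+\Delta$ exceeds a positive constant, and we use $|\hat\sigma_{jk}-\sigma_{jk}|\le2$. In both cases,
$$\max_{j<k}|\hat\sigma_{jk}-\sigma_{jk}|\le K(e_n+\Delta).\tag{19}$$
The theorem follows from (17). ∎

### A6. Proof of Theorem 3.2

We first prove a sampling inequality, using the Gaussian window familiar from sampling theory.

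**Claim.** Let $w$ be holomorphic with $|w|\le1$ on $\{z\in\mathbb C^l:\max|z_i|<2\}$, where $l\le3$. Suppose $|w|\le\epsilon$ on a real set that comes within $\beta$ of every point of $[-1,1]^l$ in each coordinate. There is an absolute $c_1\in(0,1/4]$ such that $|w(0)|\le2\epsilon+e^{-c_1/(4\beta)}$ whenever $0<\beta\le c_1$.

To prove it, put $N=c_1/\beta\ge1$, $v(z)=w(z)\exp(-N\sum z_i^2)$ and $A=\max_{[-1,1]^l}|v|\ge|w(0)|$. We may assume $A>e^{-N/4}$. Then the maximum is attained in $[-\frac12,\frac12]^l$.

Fix all coordinates but $z_i$ at real values in $[-1,1]$. On the upper and lower unit half-discs, $|v|\le e^N\le Ae^{5N/4}$, and on their common diameter $|v|\le A$. Seen from $|z_i|\le7/8$, the semicircle has harmonic measure $O(|\operatorname{Im}z_i|)$. Since $\log|v|$ is subharmonic, $|v|\le A\exp\{O(N|\operatorname{Im}z_i|)\}$ there.

Cauchy's estimate on discs of radius $1/(8N)$ now gives $|\partial_iv|\le K_1NA$ on $[-\frac34,\frac34]^l$, with $K_1\geq1$ absolute. Take $c_1=1/(6K_1)$. A sample point within $\beta$ of the maximizer has $|v|\ge A/2$. Since $|v|\le|w|$ at real points, $A\le2\epsilon$. This proves the claim.

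Now turn to the theorem. Relations (17)–(19) still hold, and we may assume $\alpha>0$. We may also assume that $e_n+\alpha$ is below a small constant, since otherwise the error is trivially at most $K(e_n+e^{-1/(K\alpha)})$. As in (14), $\hat\Gamma-\Gamma=O(e_n+\alpha)$. So both matrices have smallest eigenvalue at least $\delta/2$.

For such a matrix, the normal distribution function extends to an entire function with $|\Phi_\Gamma(x+\mathrm iy)|\le e^{|y|^2/\delta}$. For generators in $\mathcal M_b$, it follows that
$$H_{\Lambda,\Gamma}(z)=E\,\Phi_\Gamma(\sqrt\omega\,z)$$
is holomorphic and bounded by $b$ on $\{|\operatorname{Im}z|^2<\delta/b\}$. The same holds for its margins, including $F$.

Let $\eta'$ be given by Lemma 3.2 for $(\mathcal M_b,\delta/2,\eta/2)$. By compactness and the bound $f(x)\ge F(|x|+1)-F(|x|)$, the function $f\circ Q$ is bounded away from zero on $[\eta',1-\eta']$, uniformly over $\mathcal M_b$. The inverse function theorem therefore extends $Q$ holomorphically, with uniformly bounded derivative, to a disc of fixed radius about each point of this interval.

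Consequently $C_{\hat\Lambda,\hat\Gamma}-C_{\Lambda,\Gamma}$ is holomorphic and bounded by $2b$ on a polydisc of fixed radius about each point of $[\eta',1-\eta']^m$. The same is true of its bivariate margins. Rescale these polydiscs and apply the claim, using (18). This gives
$$\sup_{I^m}|C_{\hat\Lambda,\hat\Gamma}-C_{\Lambda,\Gamma}|\le20e_n+2b\,e^{-1/(K\alpha)}.$$
Lemma 3.2, (19) and (17) complete the proof. ∎

### A7. Proof of Lemma 4.1

For a balanced binary variable and a continuous one, Hoeffding's covariance identity gives
$$\tau^a=4\int_0^1\{C_{\Lambda,\sigma}(\tfrac12,v)-v/2\}\,dv.$$
This vanishes at $\sigma=0$. By (3), its derivative there is $(2/\pi)\,ES(|Z_1|)$, which does not depend on the scale of $Z$.

In the Gaussian case $S(r)=e^{-r^2/2}$, so $ES(|Z_1|)=1/\sqrt2$. With one degree of freedom $S(r)=(1+r^2)^{-1/2}$, so
$$ES(|Z_1|)=\frac1\pi\int(1+z^2)^{-3/2}dz=\frac2\pi.$$
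The estimator converges to the inverse Gaussian bridge function evaluated at the true $\tau^a$. The ratio of the two derivatives is $2\sqrt2/\pi$. ∎

### A8. Proof of Lemma 4.2

Let $\Theta$ be a uniform angle. Independently, let $R=1$ with probability $\lambda$ and $R=1/10$ otherwise. Put $Z_1=R\cos(\Theta-a)$, $Z_2=R\cos\Theta$ and $c=\cos\beta$. The correlation is $\cos a$. Take
$$(\lambda,a,\beta)=(1,\pi/6,\pi/24)\quad\text{or}\quad(1/2,\pi/3,\pi/12).$$

In both cases $Z_1>c$ exactly when $R=1$ and $|\Theta-a|<\beta$. On this event $Z_2>1/10$, so $1-F(Z_2)=\lambda\Theta/\pi$. The part of the law of $1-F(Z_2)$ carried by the event thus has density $1/2$ on $(1/8,5/24)$ and zero elsewhere, in both cases. Since $F(Z_2)$ is uniform, the parts carried by the complement agree as well. ∎
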